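\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
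\newcommand{\bp}{\mathbf{p}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calZ}{\mathcal{Z}}

\title{An elementary proof of global stability\\ for a Hebbian/anti-Hebbian network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A neural network can learn the principal subspace of its inputs using only local Hebbian and anti-Hebbian plasticity. For the similarity matching network with equal feedforward and recurrent learning rates, the global stability theorem of Lipshutz and Lipshutz states that the averaged synaptic dynamics find this subspace from almost every initialization. Here we give a short, self-contained proof. The main observation is that the neural filters follow an exact, preconditioned gradient flow of a quartic polynomial, whether or not they are orthonormal. Liouville's formula rules out degeneration of the recurrent weights, and Fubini's theorem rules out convergence to a wrong subspace, each outside a null set. The proof uses no invariance principle and no invariant manifold theory. It also shows that the weights converge exponentially fast to a single equilibrium point.
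\end{abstract}

\section{Introduction}

A synapse has access only to the two neurons it connects, so it is not obvious that synaptic plasticity can steer a whole network to a prescribed computation. Principal subspace analysis is a standard test case.

Oja \cite{oja} showed that a single neuron with a Hebbian rule extracts the top principal component of its inputs. The extension to several neurons known as Oja's subspace flow is well understood \cite{yan,wyatt}, but its updates are not local. Pehlevan et al.\ \cite{phc,psc} derived a network with local updates from a similarity matching objective, and determined which of its equilibrium points are linearly stable. Centorrino et al.\ \cite{cbr} studied its global dynamics when the timescales are separated, subject to two conjectures. Lipshutz and Lipshutz \cite{ll} treated equal timescales, and theirs is the only earlier proof of global stability in that case that we know of. They show that the weights approach an invariant manifold and treat the nearby dynamics as a perturbed gradient flow, with a potential involving a matrix square root of the weights. They then apply LaSalle's invariance principle, the linear stability theorem of \cite{psc}, and a result of Potrie and Monz\'on \cite{pm} on unstable equilibria.

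The purpose of this work is to prove the theorem of \cite{ll} without the perturbation argument and without these three results. We follow the neural filters instead of the feedforward weights. The filters obey Oja's subspace flow up to a positive definite factor, so the similarity matching objective itself decreases along every solution. The rest of the proof needs only linear algebra and basic facts about ordinary differential equations (ODEs) and Lebesgue measure.

\section{Network model and its continuum limit}

The network of \cite{phc,psc} has $n$ inputs and $k<n$ neurons. Its state is a pair $(\W,\M)$ in
\[
\calD:=\R^{k\times n}\times\calS_{++}^k,
\]
where $\calS_{++}^k$ is the set of symmetric positive definite $k\times k$ matrices. The feedforward weights are $\W$ and the recurrent weights are $-\M$. An input $\x$ produces the output $\y=\F\x$, where the rows of $\F:=\M^{-1}\W$ are called the neural filters. Plasticity then moves $\W$ toward $\y\x^\top$ and $\M$ toward $\y\y^\top$. If the inputs are centered with covariance $\A$, the outputs have covariance $\Q:=\F\A\F^\top$, and averaging the updates gives
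\begin{equation}\label{eq:ode}
\frac12\frac{\dd\W}{\dd t}=\M^{-1}\W\A-\W,\qquad
\tau\frac{\dd\M}{\dd t}=\M^{-1}\W\A\W^\top\M^{-1}-\M.
\end{equation}
The parameter $\tau>0$ sets the relative speed of the two rules, which run at the same rate when $\tau=\frac12$.

We view $\calD$ as an open subset of $\R^d$, where $d=kn+k(k+1)/2$, and call a set null if it has $d$-dimensional Lebesgue measure zero. We write $\norm{\cdot}$ for the Euclidean or Frobenius norm and $\preceq$ for the positive semidefinite order.

\section{Global stability of the ODE}

Fix $\A\in\calS_{++}^n$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$. When $\lambda_k>\lambda_{k+1}$, the principal subspace is the span of the eigenvectors belonging to $\lambda_1,\dots,\lambda_k$. The following is \cite[Theorem 1]{ll}, with convergence to a set of equilibrium points strengthened to exponential convergence to one of them.

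\begin{theorem}\label{thm:main}
For each $\tau>0$ and each initial condition $(\W_0,\M_0)\in\calD$, the ODE \eqref{eq:ode} has a unique solution in $\calD$ defined for all $t\ge0$. If $\lambda_k>\lambda_{k+1}$ and $\tau=\frac12$, then there is a null set $\calZ$ such that every solution starting in $\calD\setminus\calZ$ converges exponentially fast to an equilibrium point $(\W_\ast,\M_\ast)$ for which the rows of $\M_\ast^{-1}\W_\ast$ form an orthonormal basis of the principal subspace of $\A$.
\end{theorem}

Existence and uniqueness are checked in appendix \ref{apdx:exist}. In section \ref{sec:local} we show that almost no solution converges to an equilibrium point with the wrong subspace. In section \ref{sec:global} we show that almost every solution converges to some equilibrium point.

In both sections we assume $\lambda_k>\lambda_{k+1}$ and $\tau=\frac12$. We also rescale time by a factor of $2$, so that \eqref{eq:ode} becomes
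\begin{equation}\label{eq:G}
(\dot\W,\dot\M)=\bG(\W,\M):=(\F\A-\W,\ \Q-\M).
\end{equation}
Let $\phi_t:\calD\to\calD$ be the time-$t$ map of \eqref{eq:G}. It is smooth and injective, and Liouville's formula states that
\begin{equation}\label{eq:liouville}
\det D\phi_t(\z)=\exp\int_0^t(\dv\bG)(\phi_s(\z))\,\dd s .
\end{equation}
In particular, $\phi_t$ is a diffeomorphism onto its image.

\section{Local analysis of equilibrium points}\label{sec:local}

Let $\calE$ be the set of zeros of $\bG$ in $\calD$, and let $\calE_0\subset\calE$ consist of those whose filters span the principal subspace.

\subsection{An unstable direction}

The facts we need about $\calE$ go back to \cite[Theorem 1]{psc}. They can be verified directly.

\begin{lemma}\label{lem:equil}
At every point of $\calE$ we have $\F\F^\top=\I_k$. At every point of $\calE\setminus\calE_0$ the Jacobian $D\bG$ has a positive real eigenvalue.
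\end{lemma}

\begin{proof}
At an equilibrium point, $\F\A=\W=\M\F$. Hence $\M=\F\A\F^\top=\M\F\F^\top$, and $\F\F^\top=\I_k$. Since $\A\F^\top=\F^\top\M$, the row space of $\F$ is invariant under $\A$, and the eigenvalues of $\A$ on it are those of $\M$. Its orthogonal complement $\ker\F$ carries the remaining eigenvalues. If the row space is not the principal subspace, there are therefore unit vectors $\bu,\bv$ and numbers $\mu>\nu>0$ with $\M\bu=\nu\bu$, $\A\bv=\mu\bv$ and $\F\bv=\zero$. Because $\W\A\bv=\zero$,
\[
\bG(\W+\varepsilon\bu\bv^\top,\M)=\varepsilon\left(\frac\mu\nu-1\right)(\bu\bv^\top,\zero)+O(\varepsilon^2).
\]
Thus $\mu/\nu-1>0$ is an eigenvalue of $D\bG$.
\end{proof}

\subsection{Solutions attracted to unstable equilibrium points}

Statements like the next one are usually deduced from the center-stable manifold theorem. It is enough to apply the quadratic form from Lyapunov's instability theorem to the difference of two solutions. This is a simple instance of a cone condition (see, e.g., \cite{zgl}). The covering step at the end is as in \cite{pp}.

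\begin{lemma}\label{lem:avoid}
The set $\calU$ of initial conditions whose solutions converge to a point of $\calE\setminus\calE_0$ is null.
\end{lemma}

\begin{proof}
Fix $\bp\in\calE\setminus\calE_0$ and let $\J=D\bG(\bp)$. By Lemma \ref{lem:equil}, $\J\be=\beta\be$ for some $\beta>0$ and unit vector $\be\in\R^d$. Choose $\alpha\in(0,\beta)$ such that $2\alpha$ is not an eigenvalue of the linear map $\B\mapsto\J^\top\B+\B\J$ on symmetric $d\times d$ matrices. Then there is a symmetric $\B$ with
\[
\J^\top\B+\B\J=2\alpha\B+\I_d .
\]
This gives $2(\beta-\alpha)\be^\top\B\be=1$, so $\be^\top\B\be>0$.

Let $K_\bp\subset\calD$ be a closed ball centered at $\bp$ on which $2\norm{\B}\norm{D\bG-\J}\le1$. Let $T_\bp$ be the closed set of points whose solutions stay in $K_\bp$ for all $t\ge0$. If $\bh(t)$ is the difference of two such solutions, the mean value inequality gives $2\norm{\B}\norm{\dot\bh-\J\bh}\le\norm{\bh}$, and so
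\[
\frac{\dd}{\dd t}\,\bh^\top\B\bh\ \ge\ 2\bh^\top\B\J\bh-\norm{\bh}^2=2\alpha\,\bh^\top\B\bh .
\]
Since $\bh$ is bounded, this forces $\bh(0)^\top\B\bh(0)\le0$. Hence $T_\bp$ meets each line parallel to $\be$ at most once, and it is null by Fubini's theorem.

The interiors of countably many of the balls $K_\bp$ cover $\calE\setminus\calE_0$. A solution starting in $\calU$ eventually stays in one of these balls. Thus $\calU$ is covered by countably many null sets $\phi_m^{-1}(T_\bp)$, where $m=1,2,\dots$
\end{proof}

\section{Global analysis of solutions}\label{sec:global}

We first show that the filters become orthonormal for almost every initial condition (section \ref{sec:ortho}). We then show that every such solution converges (section \ref{sec:conv}).

\subsection{Orthonormality of the filters in the limit}\label{sec:ortho}

Along a solution of \eqref{eq:G}, define
\[
\N(t):=e^{-t}\M(t)^{-1},\qquad \D:=\W_0\W_0^\top-\M_0^2 .
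\]
The identity in the next lemma comes from the computation in \cite[Lemma 2]{ll}. We combine it with the monotonicity of $\N$.

\begin{lemma}\label{lem:N}
Every solution satisfies
\begin{equation}\label{eq:FF}
\F\F^\top=\I_k+\N\D\N .
\end{equation}
As $t\to\infty$, the matrix $\N$ decreases to a limit $\bL\succeq\zero$, and $\N\F\to\zero$. Moreover, $\F$, $\W$ and $\M$ are bounded, uniformly over $t\ge0$ and over initial conditions in any compact subset of $\calD$.
\end{lemma}

\begin{proof}
Since $\Q\M=\F\A\W^\top$, we have $\dot\W\W^\top-\dot\M\M=-(\W\W^\top-\M^2)$. Adding the transpose and integrating gives $\W\W^\top-\M^2=e^{-2t}\D$. Multiplying on both sides by $\M^{-1}$ yields \eqref{eq:FF}.

The derivative of $\N^{-1}=e^t\M$ is $e^t\Q$, so $\dot\N=-e^t\N\F\A\F^\top\N\preceq\zero$. Therefore $\N$ decreases from $\M_0^{-1}$ to a limit $\bL\succeq\zero$, and taking traces gives
\[
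\lambda_n\int_0^\infty e^t\norm{\N\F}^2\,\dd t\le\tr(\M_0^{-1}).
\]
By \eqref{eq:FF}, $\norm{\N\F}^2=\tr(\N\F\F^\top\N)$ has a limit, which must then be zero. Finally, \eqref{eq:FF} and $\zero\preceq\N\preceq\M_0^{-1}$ bound $\F$. By \eqref{eq:G}, $(\W,\M)$ is a weighted average of $(\W_0,\M_0)$ and past values of $(\F\A,\Q)$, so it is bounded as well.
\end{proof}

If $\bL=\zero$, then $\F\F^\top\to\I_k$. If $\bL\ne\zero$, then $\M^{-1}$ grows exponentially. We now show that in the latter case the flow expands volume without bound, which bounded solutions can do only on a null set. The use of divergence to prove statements about almost all solutions is in the spirit of Rantzer \cite{rantzer}.

\begin{lemma}\label{lem:collapse}
The set $\calC$ of initial conditions for which $\bL\ne\zero$ is null.
\end{lemma}

\begin{proof}
We first compute $\dv\bG$. The linear map $\W\mapsto\M^{-1}\W\A$ has trace $\tr(\M^{-1})\tr\A$. The derivative of $-\Q$ with respect to $\M$ is the map $\bH\mapsto\M^{-1}\bH\Q+\Q\bH\M^{-1}$ on symmetric matrices. In an orthonormal basis with $\M=\diag(m_1,\dots,m_k)$, its trace is
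\[
\sum_{i\le j}\left(\frac{Q_{jj}}{m_i}+\frac{Q_{ii}}{m_j}\right)=\tr(\M^{-1})\tr\Q+\tr(\M^{-1}\Q).
\]
The terms $-\W$ and $-\M$ contribute $-d$. Substituting $\M^{-1}=e^t\N$, we find that along a solution
\begin{equation}\label{eq:div}
\dv\bG=e^t\Big(\tr(\N)\tr\big[\A(\I_n-\F^\top\F)\big]-\tr(\N\F\A\F^\top)\Big)-d .
\end{equation}

Let $\F_\infty$ be any limit point of the bounded curve $\F(t)$ as $t\to\infty$. By Lemma \ref{lem:N}, $\bL\F_\infty=\zero$ and
\[
\F_\infty\F_\infty^\top\F_\infty=(\I_k+\bL\D\bL)\F_\infty=\F_\infty .
\]
Hence $\I_n-\F_\infty^\top\F_\infty$ is an orthogonal projection, and its rank is at least $n-k\ge1$. It follows that the coefficient of $e^t$ in \eqref{eq:div} has lower limit at least $\lambda_n\tr\bL$. By \eqref{eq:liouville}, $\det D\phi_t\to\infty$ at every point of $\calC$.

On the other hand, for compact $K\subset\calD$, the integral $\int_K\det D\phi_t$ is the volume of $\phi_t(K)$, which is bounded in $t$ by Lemma \ref{lem:N}. By Fatou's lemma, $\calC\cap K$ is null. Countably many compact sets cover $\calD$.
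\end{proof}

\subsection{Convergence to a single equilibrium point}\label{sec:conv}

Differentiating $\W=\M\F$ and using \eqref{eq:G}, we obtain
\begin{equation}\label{eq:oja}
\M\dot\F=\dot\W-\dot\M\F=\F\A-\Q\F .
\end{equation}
Without the factor $\M$ this is Oja's subspace flow, which a linear change of variables turns into a gradient flow \cite{wyatt}. Accordingly, set $\Y:=\F\A^{1/2}$, so that $\Q=\Y\Y^\top$, and define
\[
V(\Y):=\norm{\A-\Y^\top\Y}^2-\norm{\A}^2=\tr(\Q^2)-2\tr(\Y\A\Y^\top),\qquad
\E:=-\tfrac14\nabla V=\Y\A-\Q\Y .
\]
Up to an additive constant, $V$ is the similarity matching objective of \cite{phc}. Equation \eqref{eq:oja} now gives, along every solution,
\begin{equation}\label{eq:descent}
\dot\Y=\M^{-1}\E,\qquad \dot V=-4\tr(\E^\top\M^{-1}\E)\le0 .
\end{equation}
We deduce convergence by {\L}ojasiewicz's method \cite{loj}, proving the required gradient inequality by hand.

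\begin{lemma}\label{lem:conv}
Every solution starting in $\calD\setminus\calC$ converges exponentially fast to a point of $\calE$.
\end{lemma}

\begin{proof}
We write $c,C$ for positive constants that may depend on the solution and may change from line to line. Since $\Q\succeq\lambda_n\F\F^\top\to\lambda_n\I_k$ and $\dot\M=\Q-\M$, the bounded matrices $\Q$ and $\M$ have all their eigenvalues in $[c,C]$ for large $t$. We consider only such $t$.

Let $\Gamma$ be the finite set of numbers $-(\mu_1^2+\dots+\mu_k^2)$, where each $\mu_i$ is an eigenvalue of $\A$, with repetitions allowed. We claim that
\begin{equation}\label{eq:gradineq}
\dist(V,\Gamma)\le C\norm{\E}^2 .
\end{equation}
Neither side changes when $\Y$ is multiplied on the left by an orthogonal matrix, so we may assume $\Q=\diag(q_1,\dots,q_k)$. The rows $\br_i$ of $\Y$ then satisfy $\norm{\br_i}^2=q_i$, and
\[
V=\sum_i\big(q_i^2-2\br_i\A\br_i^\top\big),\qquad
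\norm{\E}^2=\sum_i\varepsilon_i^2,\quad\text{where }\varepsilon_i:=\norm{\br_i(\A-q_i\I_n)} .
\]
Let $\mu_i$ be an eigenvalue of $\A$ nearest to $q_i$. Then $|q_i-\mu_i|\,\norm{\br_i}\le\varepsilon_i$, and so $\norm{\br_i(\A-\mu_i\I_n)}\le2\varepsilon_i$. Each nonzero eigenvalue of $\A-\mu_i\I_n$ has modulus at least $\gamma$, the smallest gap between distinct eigenvalues of $\A$. Hence $|\br_i(\A-\mu_i\I_n)\br_i^\top|\le(2\varepsilon_i)^2/\gamma$, and
\[
\big|q_i^2-2\br_i\A\br_i^\top+\mu_i^2\big|
=\big|(q_i-\mu_i)^2-2\br_i(\A-\mu_i\I_n)\br_i^\top\big|
\le\left(\frac1{q_i}+\frac8\gamma\right)\varepsilon_i^2 .
\]
Summing over $i$ proves \eqref{eq:gradineq}.

By \eqref{eq:descent} and \eqref{eq:gradineq}, $\dot V\le-c\dist(V,\Gamma)$. Since $V$ is bounded below, it decreases to a limit $V_\ast$, which must lie in $\Gamma$. For large $t$ we then have $\dist(V,\Gamma)=V-V_\ast$, so $V-V_\ast$ decays exponentially. By \eqref{eq:descent} and the Cauchy--Schwarz inequality,
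\[
\int_t^{t+1}\norm{\dot\Y}\,\dd s\le C\left(\int_t^{t+1}\norm{\E}^2\,\dd s\right)^{1/2}\le C\big(V(\Y(t))-V_\ast\big)^{1/2}.
\]
Summing over consecutive unit intervals shows that $\Y$ converges exponentially fast, and hence so do $\F$ and $\Q$. The same follows for $\M$ from $\dot\M=\Q-\M$, and then for $\W=\M\F$. The limit lies in $\calD$ because $\M\succeq c\I_k$. As the limit of a solution, it is a zero of $\bG$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Appendix \ref{apdx:exist} gives existence and uniqueness. The set $\calZ:=\calU\cup\calC$ is null by Lemmas \ref{lem:avoid} and \ref{lem:collapse}. By Lemma \ref{lem:conv}, a solution starting in $\calD\setminus\calZ$ converges exponentially fast to a point of $\calE$. Since the solution does not start in $\calU$, this point lies in $\calE_0$. Its filters therefore span the principal subspace, and they are orthonormal by Lemma \ref{lem:equil}. \qed

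\section{Discussion}

The proof rests on two exact identities. Equation \eqref{eq:FF} controls the lengths and angles of the filters, and equation \eqref{eq:oja} shows that the recurrent weights act on the filters only as a preconditioner. Both identities use $\tau=\frac12$, so the argument does not address the conjecture of \cite{ll} that global stability holds for all $0<\tau\le\frac12$.

Our exceptional set $\calC$ takes the place of an explicit set used in \cite{ll}, and some enlargement of that set is necessary. Lemma 3 of \cite{ll} asserts that $\M(t)^{-1}$ stays bounded whenever $\ker\W_0^\top$ contains no eigenvector of $\M_0$. This hypothesis holds for
\[
\A=\diag(3,2,1),\qquad \W_0=\begin{pmatrix}1&0&0\\1&0&0\end{pmatrix},\qquad \M_0=\diag(1,2).
\]
However, the last two columns of $\W(t)$ remain zero, so $\F\F^\top$ is singular for all $t$. By \eqref{eq:FF}, $\bL\ne\zero$, and $\M(t)^{-1}$ is unbounded. Lemma \ref{lem:collapse} shows that all initial conditions with this behavior form a null set, so the theorem is unaffected.

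\appendix

\section{Existence of solutions for all time}\label{apdx:exist}

This is a condensed form of the argument in \cite[appendix A]{ll}. Let $\tau>0$. The vector field in \eqref{eq:ode} is smooth on the open set $\calD$, so each initial condition has a unique maximal solution, defined on some interval $[0,T)$. Suppose $T<\infty$. Since
\[
\frac{\dd}{\dd t}\big(e^{t/\tau}\M\big)=\frac1\tau e^{t/\tau}\Q\succeq\zero,
\]
we have $\M(t)\succeq e^{-T/\tau}\M_0$ on $[0,T)$. Then $\W$ solves a linear equation with bounded coefficients, so it is bounded on $[0,T)$. Hence $\Q$ is bounded, and by the last display so is $\M$. The solution thus stays in a compact subset of $\calD$, which contradicts maximality. Therefore $T=\infty$. \qed

\begin{thebibliography}{99}

\bibitem{oja}
E.~Oja. Simplified neuron model as a principal component analyzer. \emph{Journal of Mathematical Biology}, 15:267--273, 1982.

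\bibitem{yan}
W.-Y.~Yan, U.~Helmke, and J.~B.~Moore. Global analysis of Oja's flow for neural networks. \emph{IEEE Transactions on Neural Networks}, 5(5):674--683, 1994.

\bibitem{wyatt}
J.~L.~Wyatt and I.~M.~Elfadel. Time-domain solutions of Oja's equations. \emph{Neural Computation}, 7(5):915--922, 1995.

\bibitem{phc}
C.~Pehlevan, T.~Hu, and D.~B.~Chklovskii. A Hebbian/anti-Hebbian neural network for linear subspace learning: A derivation from multidimensional scaling of streaming data. \emph{Neural Computation}, 27(7):1461--1495, 2015.

\bibitem{psc}
C.~Pehlevan, A.~M.~Sengupta, and D.~B.~Chklovskii. Why do similarity matching objectives lead to Hebbian/anti-Hebbian networks? \emph{Neural Computation}, 30(1):84--124, 2018.

\bibitem{cbr}
V.~Centorrino, F.~Bullo, and G.~Russo. Similarity matching networks: Hebbian learning and convergence over multiple time scales. arXiv:2506.06134, 2025.

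\bibitem{ll}
D.~Lipshutz and R.~J.~Lipshutz. Global stability of a Hebbian/anti-Hebbian network for principal subspace learning. arXiv:2601.13170, version of January 2026.

\bibitem{pm}
R.~Potrie and P.~Monz\'on. Local implications of almost global stability. \emph{Dynamical Systems}, 24(1):109--115, 2009.

\bibitem{zgl}
P.~Zgliczy\'nski. Covering relations, cone conditions and the stable manifold theorem. \emph{Journal of Differential Equations}, 246(5):1774--1819, 2009.

\bibitem{pp}
I.~Panageas and G.~Piliouras. Gradient descent only converges to minimizers: Non-isolated critical points and invariant regions. In \emph{Innovations in Theoretical Computer Science}, 2017.

\bibitem{rantzer}
A.~Rantzer. A dual to Lyapunov's stability theorem. \emph{Systems \& Control Letters}, 42(3):161--168, 2001.

\bibitem{loj}
S.~{\L}ojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. In \emph{Seminari di Geometria 1982--1983}, pages 115--117. Universit\`a di Bologna, 1984.

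\end{thebibliography}

\end{document}
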